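\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{Proposition}{\bf Proposition}
\newtheorem{Corollary}{\bf Corollary}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Remark}{Remark}

\def\E{\mathbf{E}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\I{\mathbb{I}}
\allowdisplaybreaks

\begin{document}

\title{Instance-Optimal Information-theoretic Bounds\\ on the Generalization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how likely an event $E$ can be under a joint distribution $P_{XY}$ with given marginals and limited dependence. In learning, $X$ is the sample, $Y$ is the hypothesis, and $E$ is the event of overfitting. The mutual information bound of Issa, Esposito, and Gastpar is the best possible in terms of $P_XP_Y(E)$, but for a given event it can be loose by an unbounded factor. We give a bound that is never weaker, and prove that it is within a factor $2$ of the true maximum for every event, every pair of marginals, and every information budget. The factor improves to $3/2+o(1)$ for rare events, and $3/2$ is optimal among all bounds that use the same description of $E$. Lautum information, R\'enyi divergences, maximal leakage, and $J_\infty$ admit analogous bounds, each tight up to a universal constant on every finite instance.
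\end{abstract}

\section{Introduction}

A learning algorithm whose output depends only weakly on its input cannot overfit much. Russo and Zou~\cite{RZ} and Xu and Raginsky~\cite{XR} quantified this in expectation using mutual information. Bassily \emph{et al.}~\cite{Bassily} and Feldman and Steinke~\cite{FS} gave a counterpart for the probability $p=P_{XY}(E)$ of a bad event, in terms of $q=P_XP_Y(E)$. Issa, Esposito, and Gastpar~\cite{IEG} strengthened it by inverting the inequality $D(p\|q)\le I(X;Y)$, and added bounds using lautum information, maximal leakage, and $J_\infty$. Extensions to R\'enyi and $f$-divergences followed~\cite{EGI}. Recently, Liu, Fan, and G\"und\"uz~\cite{LFG} unified and sharpened many of these results through binary data processing, which is optimal when $q$ is all that is known about $E$.

That optimality concerns the worst event of a given probability. Here we fix the event and the marginals, and look for a bound that is nearly attained \emph{for that instance}. Our bound depends on $E$ through a function of one variable, which records how much of $E$ remains, under the product measure, after unlikely values of $X$ and $Y$ are discarded. Such truncation is a standard device. Our main result (Theorem~\ref{thm:main}) is that nothing else can improve the mutual information bound by more than a factor $2$, or $3/2+o(1)$ as $q\to0$. Theorem~\ref{thm:sharp} shows that $3/2$ is sharp. Theorems~\ref{thm:f} and~\ref{thm:leak} treat the other three measures of~\cite{IEG}.

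The maximum we approximate is the value of an information-constrained transport problem~\cite{BWO}. It has an exact but implicit description through the Schr\"odinger system, which we use in the proof. Han, Ordentlich, and Shayevitz~\cite{HOS} studied the case $p=1$. J.~Liu~\cite{JLiu} characterized the value up to constants for a different objective, the inner product with a Gaussian vector. Cut formulas for couplings with no information constraint, or with a bounded density, go back to Strassen~\cite{Strassen} and Kellerer~\cite{Kellerer}. We know of no earlier constant-factor converse for an arbitrary event under a mutual information constraint.

\section{Main Results}

Fix distributions $\mu=P_X$ and $\nu=P_Y$ on measurable spaces $\X$ and $\Y$, and let $Q=P_XP_Y$. Fix an event $E\subseteq\X\times\Y$ with $q:=Q(E)\in(0,1)$. We call $(\mu,\nu,E)$ an \emph{instance}. A \emph{coupling} is a joint distribution with marginals $\mu$ and $\nu$. Densities are taken with respect to $Q$, logarithms are natural, and $[a]_+=\max\{a,0\}$.

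A \emph{cut} is a pair of measurable sets $A\subseteq\X$, $B\subseteq\Y$. Write $E_{A,B}=E\cap(A^c\times B^c)$, and define the \emph{profile} of the instance by
\begin{align}\label{eq:profile}
m(t)=\inf_{A,B}\big\{\mu(A)+\nu(B)+t\,Q(E_{A,B})\big\},\qquad t\ge0 .
\end{align}
The profile is concave and non-decreasing, and $m(t)\le\min\{1,qt\}$. Since $q\le\mu(A)+\nu(B)+Q(E_{A,B})$, we have $m(t)=qt$ for $t\le1$. Set $m(\infty)=\sup_t m(t)$.

A \emph{flow} is a function $g\ge0$ that vanishes outside $E$ and whose row and column integrals $g_1(x)=\int g(x,y)\,d\nu(y)$ and $g_2(y)=\int g(x,y)\,d\mu(x)$ are at most $1$. Its mass is $|g|=\E_Q[g]$. Covering $E$ by $A\times\Y$, $\X\times B$, and $E_{A,B}$ shows that
\begin{align}\label{eq:flow}
|g|\le m(t)\quad\text{for every flow } g\le t .
\end{align}

\subsection{Mutual Information Bounds}

We begin with a general $f$-divergence $D_f$, where $f$ is convex and twice continuously differentiable on $(0,\infty)$, and $f(1)=0$. It has the known representation (see~\cite{SV})
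\begin{align}\label{eq:rep}
D_f(P\|Q)=\int_0^\infty f''(t)H_P(t)\,dt,\qquad
H_P(t):=\sup_{E'}\{P(E')-tQ(E')\}-[1-t]_+\ge0 .
\end{align}
If $P$ has density $r$, then $H_P(t)$ equals $\E_Q[t-r]_+$ for $t\le1$ and $\E_Q[r-t]_+$ for $t\ge1$, and~\eqref{eq:rep} is Taylor's formula. We write $D_f(p\|q)$ for the divergence between Bernoulli distributions.

\begin{Proposition}\label{prop:bound}
Define
\begin{align}\label{eq:Phi}
\Phi_f(p)=\int_0^\infty f''(t)\,\big[p-m(t)-[1-t]_+\big]_+\,dt .
\end{align}
Every coupling $P$ satisfies $\Phi_f(P(E))\le D_f(P\|Q)$. Moreover, for $p\in[q,1]$,
\begin{align}\label{eq:gain}
\Phi_f(p)=D_f(p\|q)+\int_1^\infty f''(t)\big([p-m(t)]_+-[p-qt]_+\big)\,dt\ \ge\ D_f(p\|q).
\end{align}
\end{Proposition}

\begin{IEEEproof}
For every cut, $P(E_{A,B})\ge P(E)-\mu(A)-\nu(B)$. Taking $E'=E_{A,B}$ in~\eqref{eq:rep} and optimizing gives $H_P(t)\ge P(E)-m(t)-[1-t]_+$, which proves the first claim. For Bernoulli distributions with $p\ge q$, formula~\eqref{eq:rep} reads
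\begin{align}\label{eq:binary}
D_f(p\|q)=\int_0^\infty f''(t)\,\big[p-qt-[1-t]_+\big]_+\,dt .
\end{align}
Now~\eqref{eq:gain} follows from $m(t)\le qt$, with equality for $t\le1$.
\end{IEEEproof}

Let $\Phi$ denote $\Phi_f$ for $f(t)=t\log t$, so that $f''(t)=1/t$. It is non-decreasing and left-continuous, and $\Phi(q)=0$. For $R\ge0$, define
\begin{align*}
\overline V(R)=\max\{p\in[0,1]:\Phi(p)\le R\},\qquad
\kappa(q,R)=\max\{p\in[0,1]:D(p\|q)\le R\}.
\end{align*}
The bound of~\cite[Proposition 1]{IEG} is $P_{XY}(E)\le\kappa(q,I(X;Y))$.

\begin{Corollary}\label{cor:MI}
If $I(X;Y)\le R$, then for every cut $(A,B)$,
\begin{align}\label{eq:MI}
P_{XY}(E)\le\overline V(R)\le\mu(A)+\nu(B)+\kappa\big(Q(E_{A,B}),R\big).
\end{align}
In particular, $\overline V(R)\le\kappa(q,R)$.
\end{Corollary}

\begin{IEEEproof}
The first inequality is Proposition~\ref{prop:bound}. For the second, put $p'=\overline V(R)-\mu(A)-\nu(B)$ and $q'=Q(E_{A,B})$. If $p'\le q'$ there is nothing to prove. Otherwise~\eqref{eq:profile} and~\eqref{eq:binary} give $D(p'\|q')\le\Phi(\overline V(R))\le R$.
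\end{IEEEproof}

Any upper estimate of $m$ may be substituted in~\eqref{eq:Phi}, so applying the bound requires only estimates for independent $X$ and $Y$. We now compare it with the smallest valid bound for the instance,
\begin{align*}
V(R)=\sup\{P(E):\ P\text{ is a coupling and } D(P\|Q)\le R\}.
\end{align*}

\begin{Theorem}\label{thm:main}
For every instance and every $R>0$,
\begin{align}\label{eq:main}
1\le\frac{\overline V(R)}{V(R)}\le\min\left\{2,\ \frac32+\frac{2\overline V(R)}{R}\right\}.
\end{align}
\end{Theorem}

\begin{Remark}
The bound of~\cite{Bassily,FS} states that
\begin{align}\label{eq:old}
\kappa(q,R)\le\frac{R+\log2}{\log(1/q)} .
\end{align}
So for $R$ bounded away from $0$, the right-hand side of~\eqref{eq:main} is $3/2+O(1/\log(1/q))$, uniformly over instances.
\end{Remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The first inequality is Corollary~\ref{cor:MI}. For the second, we extract cuts from the couplings that maximize $\beta P(E)-D(P\|Q)$. Throughout, let
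\begin{align*}
\Phi_+(p)=\int_1^\infty[p-m(t)]_+\frac{dt}{t}\ \le\ \Phi(p),
\end{align*}
and let $\xi$ be uniform on $[0,1]$. The random thresholds in Steps 2 and 4 follow the usual rounding of fractional vertex covers in bipartite graphs.

\emph{Step 1: tilted couplings.} We use the solvability of the Schr\"odinger system~\cite{CL}: if a measurable function $\mathsf K(x,y)$ on a product of two probability spaces is bounded away from $0$ and $\infty$, then there are $F(x)$ and $G(y)$, bounded away from $0$ and $\infty$, such that $\mathsf KFG$ is the density of a coupling. For $\beta\ge0$, let $P_\beta$ be such a coupling with density $r=e^{\beta\I_E}FG$. After changing $F$ and $G$ on null sets, every row and column integral of $r$ equals $1$. Put
\begin{align*}
v=v_\beta=P_\beta(E),\qquad I_\beta=D(P_\beta\|Q),\qquad\varepsilon=e^{-\beta}.
\end{align*}
Let $b(x),c(y)\in[0,1]$ be the row and column integrals of $r\I_E$. Integrating the identity $FG=r-(1-\varepsilon)r\I_E$ over $y$, over $x$, and over both gives
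\begin{align}\label{eq:density}
r=\frac{e^{\beta\I_E}\,\bar b(x)\,\bar c(y)}{Z},\qquad
\bar b=1-(1-\varepsilon)b,\quad \bar c=1-(1-\varepsilon)c,\quad Z=1-(1-\varepsilon)v .
\end{align}
In particular, $P_0=Q$.

Let $\Lambda(\beta)=\beta v_\beta-I_\beta$. The function $\log F+\log G$ has the same mean under all couplings. Together with Pinsker's inequality, this gives
\begin{align*}
\Lambda(\gamma)-\Lambda(\beta)-(\gamma-\beta)v_\beta=D(P_\beta\|P_\gamma)\ge2(v_\gamma-v_\beta)^2 .
\end{align*}
Adding the same inequality with $\beta$ and $\gamma$ exchanged shows that $v_\beta$ is non-decreasing and Lipschitz in $\beta$. The display then gives $\Lambda'(\beta)=v_\beta$. Since $\Lambda(0)=0$,
\begin{align}\label{eq:area}
I_\beta=\int_0^\beta(v_\beta-v_\gamma)\,d\gamma .
\end{align}

\emph{Step 2: for every $\beta\ge0$,}
\begin{align}\label{eq:two}
m(e^{\beta/2})\le2v_\beta .
\end{align}
Let $t=(1+e^\beta)/2\ge e^{\beta/2}$ and $h(s)=s\,\I\{s\ge1/2\}$. Consider the random cut $A=\{h(b)>\xi\}$, $B=\{h(c)>1-\xi\}$. The mean of $\mu(A)$ is $\E_\mu[h(b)]=\int_E\I\{b\ge1/2\}\,dP_\beta$, and similarly for $\nu(B)$. A pair $(x,y)$ lies in $A^c\times B^c$ with probability $[1-h(b(x))-h(c(y))]_+$. Hence
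\begin{align*}
m(t)\le\int_E\Big(\I\{b\ge\tfrac12\}+\I\{c\ge\tfrac12\}+\frac tr\,[1-h(b)-h(c)]_+\Big)\,dP_\beta .
\end{align*}
It suffices to show that the integrand is at most $2$. Let $\eta=(1+\varepsilon)/2\ge1/2$. By~\eqref{eq:density}, $t/r\le\eta/(\bar b\bar c)$ on $E$. Also $\bar b\ge1-b$ always, and $\bar b\ge\eta$ when $b<1/2$; the same holds for $\bar c$. There are three cases, up to symmetry.
\begin{itemize}
\item If $b,c\ge1/2$, the third term vanishes.
\item If $b\ge1/2>c$, the third term is at most $\eta(1-b)/(\bar b\bar c)\le1$.
\item If $b,c<1/2$, the third term is at most $1/\eta\le2$.
\end{itemize}
This proves~\eqref{eq:two}.

\emph{Step 3: for every $\beta\ge0$,}
\begin{align}\label{eq:threehalves}
I_\beta\le\Phi_+(3v_\beta/2)+2v_\beta .
\end{align}
Put $u=-\log\bar b$ and $w=-\log\bar c$, which are bounded and non-negative. Put $S=\E_\mu[u]+\E_\nu[w]$ and $\lambda=\beta-\log Z\ge\beta$. Then $r=e^{\lambda-u-w}$ on $E$. Since $Z\ge1-v$,
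\begin{align}\label{eq:Ibeta}
0\le I_\beta=v\lambda-S+(1-v)\log(1/Z)\le v\lambda-S+v .
\end{align}
Let $u^*(a)=\min\{s\ge0:\mu(u>s)\le a\}$, so that $\int_0^1u^*(a)\,da=\E_\mu[u]$. Define $w^*$ in the same way.

For $a\in[0,v)$, let $a'=(a+v/2)\bmod v$. The map $a\mapsto a'$ preserves Lebesgue measure on $[0,v)$. The map $a\mapsto a+a'$ sends it to Lebesgue measure on $[v/2,3v/2)$, because it maps each half of $[0,v)$ onto that interval with slope $2$. (This is the classical construction of three uniform variables with constant sum~\cite{GR}.)

Fix $\sigma\in[0,\lambda]$, and let $t=e^{\lambda-\sigma}$ and $T_\sigma=\{a\in[0,v):u^*(a)+w^*(a')\le\sigma\}$. For $a\in T_\sigma$, the cut $A=\{u>u^*(a)\}$, $B=\{w>w^*(a')\}$ has $\mu(A)+\nu(B)\le a+a'$, and $r\ge t$ on $E_{A,B}$. Thus every $a\in T_\sigma$ satisfies
\begin{align*}
a+a'\ge m(t)-t\,Q(E\cap\{r\ge t\}).
\end{align*}
By the distribution of $a+a'$, it follows that
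\begin{align*}
\mathrm{Leb}(T_\sigma)\le[3v/2-m(t)]_++t\,Q(E\cap\{r\ge t\}).
\end{align*}
Integrate over $\sigma\in[0,\lambda]$. The left-hand side gives $\int_0^v[\lambda-u^*(a)-w^*(a')]_+\,da\ge v\lambda-S$. The right-hand side gives at most $\Phi_+(3v/2)+\int_Er\,dQ=\Phi_+(3v/2)+v$. With~\eqref{eq:Ibeta}, this proves~\eqref{eq:threehalves}.

\emph{Step 4: $m(\infty)\le\sup_\beta v_\beta$.} For $\beta>1$, let $\sigma=\lambda-\sqrt\lambda$, and take $A=\{u>\xi\sigma\}$, $B=\{w>(1-\xi)\sigma\}$. The mean of $\mu(A)+\nu(B)$ is at most $S/\sigma$, and $S\le v(\lambda+1)$ by~\eqref{eq:Ibeta}. On $E_{A,B}$ we have $r\ge e^{\sqrt\lambda}$, so $Q(E_{A,B})\le e^{-\sqrt\lambda}$. Hence, for every $t$,
\begin{align*}
m(t)\le v_\beta\,\frac{\lambda+1}{\lambda-\sqrt\lambda}+te^{-\sqrt\lambda}.
\end{align*}
Letting $\beta\to\infty$ proves the claim.

\emph{Step 5: conclusion.} Let $p=\overline V(R)$. Then $\Phi_+(p)\le R<\infty$, which forces $p\le m(\infty)$. By Steps 1 and 4, every number in $[q,p)$ equals $v_\beta$ for some $\beta$. Also $V(R)\ge q$.

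If $p/2\le q$, then $V(R)\ge p/2$. Otherwise choose $\beta$ with $v_\beta=p/2$. By~\eqref{eq:area} and~\eqref{eq:two},
\begin{align*}
I_\beta\le\frac12\int_0^\beta\big(p-m(e^{\gamma/2})\big)\,d\gamma\le\Phi_+(p)\le R,
\end{align*}
so again $V(R)\ge p/2$.

If $2p/3\le q$, the remaining bound is immediate. Otherwise choose $\beta$ with $v_\beta=2p/3$. By~\eqref{eq:threehalves}, $I_\beta\le R+4p/3$. Let $\theta=R/(R+4p/3)$. By convexity, the coupling $\theta P_\beta+(1-\theta)Q$ has mutual information at most $R$. Therefore $V(R)\ge2\theta p/3$, that is, $p/V(R)\le3/2+2p/R$.
\end{IEEEproof}

The factor $3/2$ cannot be removed by a better use of the profile.

\begin{Theorem}\label{thm:sharp}
Let $R>0$.
\begin{enumerate}
\item[(a)] For every instance, there is an instance with the same profile whose maximum $V'(R)$ satisfies $V'(R)\ge\overline V(R)/(1+\overline V(R)/R)$.
\item[(b)] There is a sequence of instances on finite alphabets with $q\to0$, $\overline V(R)\to0$, and $\overline V(R)/V(R)\to3/2$.
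\end{enumerate}
Consequently, if $\Psi(m,R)$ is any upper bound on $V(R)$ that is valid for all instances, then $\liminf\Psi(m,R)/V(R)\ge3/2$ along the sequence in (b).
\end{Theorem}

\begin{IEEEproof}
(a) Let $\rho$ be the measure $-m''$, which is supported on $[1,\infty)$. Then $m(t)=\int\min\{s,t\}\,\rho(ds)$ and $\int s\,\rho(ds)=m(\infty)\le1$. Let $C$ equal $1/s$ with probability $s\,\rho(ds)$, and $0$ with the remaining probability. Then $m(t)=\E\min\{1,tC\}$.

Take $X'=(C,\Theta)$, where $\Theta$ is uniform on $[0,1)$ and independent of $C$. Let $Y'$ be uniform on $[0,1)$, and put $\Delta=(Y'-\Theta)\bmod1$ and $E'=\{\Delta<C\}$. The cut $A=\{tC>1\}$, $B=\emptyset$ has value $m(t)$. The flow $\min\{t,1/C\}\I_{E'}$ has mass $m(t)$. By~\eqref{eq:flow}, the new instance has profile $m$.

Let $p=\overline V(R)$, choose $T\ge1$ with $m(T)\le p$, and put $b=\min\{1,TC\}\ge C$. Given $X'$, draw $\Delta$ uniformly from $[0,C)$ with probability $b$, and uniformly from $[C,1)$ otherwise. Then $Y'$ is uniform and $E'$ has probability $m(T)$. Since $[m(T)-m(t)]_+=\E[b-tC]_+$, integration gives $\Phi_+(m(T))=\E[b\log(b/C)-b+C]$. Therefore
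\begin{align*}
I(X';Y')=\E[D(b\|C)]\le\E[b\log(b/C)]\le R+p .
\end{align*}
Mixing with the product measure gives $V'(R)\ge m(T)R/(R+p)$. As $q\le p\le m(\infty)$, we can take $m(T)$ arbitrarily close to $p$.

(b) For a large integer $k$, put $n=3k$, $\gamma=k\log2$, and $\delta=R/(2k^2\gamma)$. Let $\mu=\nu$ place mass $1-n\delta$ on a dummy symbol, and spread the rest uniformly over $\{0,\dots,n-1\}\times\{0,1\}^{6k^2}$. Let $E_{ij}$ consist of the pairs $((i,x),(j,y))$ in which $x$ and $y$ agree in their first $k[i+j-k]_+$ bits, and let $E=\bigcup_{i,j}E_{ij}$. Thus $Q(E_{ij})=\delta^2e^{-\gamma[i+j-k]_+}$. Cutting all non-dummy rows shows that $q\le\overline V(R)\le m(\infty)\le n\delta\to0$.

For $0\le s<n$, put $t_s=e^{\gamma[s-k]_+}/\delta$. The function $t_s\sum_{i+j=s}\I_{E_{ij}}$ is a flow of mass $(s+1)\delta$. By~\eqref{eq:flow}, $[n\delta-m(t)]_+\le\delta\,\#\{s:t_s>t\}$. The range $t\le1$ contributes at most $p$ to $\Phi(p)$, because $p-1+t\le pt$ there. Hence
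\begin{align*}
\Phi(n\delta)\le n\delta+\delta\sum_{s<n}\log t_s
=3k\delta\log(e/\delta)+\gamma\delta k(2k-1)
=R-k\delta\big(\gamma-3\log(e/\delta)\big).
\end{align*}
This is at most $R$ for large $k$, and then $\overline V(R)=3k\delta$.

Now let $P$ be a coupling with $D(P\|Q)\le R$, and write $p_{ij}=P(E_{ij})$ and $v=P(E)$. A measure of mass $v$ on $[0,\infty)$ with Lebesgue density at most $\delta$ has first moment at least $v^2/(2\delta)$. Since $\sum_jp_{ij}\le\delta$, this gives $\sum_{i,j}(i+\frac12)p_{ij}\ge v^2/(2\delta)$, and likewise with $j$ in place of $i$. Apply the Donsker--Varadhan inequality to the function $\gamma\sum_{i,j}[i+j-k]_+\I_{E_{ij}}$. It yields
\begin{align*}
\gamma\big(v^2/\delta-(k+1)v\big)\le R+\log(1+n^2\delta^2).
\end{align*}
With $v=zk\delta$, this implies $z^2-(1+1/k)z\le2+9\delta/\gamma$, so $z\le2+o(1)$. Thus $\liminf\overline V(R)/V(R)\ge3/2$, and Theorem~\ref{thm:main} gives the matching upper limit.

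Finally, (a) gives $\Psi(m,R)\ge(1-o(1))\overline V(R)$ along this sequence.
\end{IEEEproof}

\begin{Remark}
Theorems~\ref{thm:main} and~\ref{thm:sharp} determine the optimal factor for rare events. Over all $q$ and $R$, the supremum of $\overline V(R)/V(R)$ lies in $[3/2,2]$. We have not determined its exact value.
\end{Remark}

\subsubsection{Comparison with existing bounds}

Let $R\le\log(1/q)$ and $\kappa=\kappa(q,R)$. By~\eqref{eq:gain} and the concavity of $m$, we have $\overline V(R)<\kappa$ exactly when $m(\kappa/q)<\kappa$. There is no gain if $m(t)=\min\{1,qt\}$, as happens when all row and column sections of $E$ have probability $q$.

In general the gain is unbounded. Let $X,Y\in\mathbb R^d$ each be rotationally invariant, with $\Pr(\|X\|>s)=\Pr(\|Y\|>s)=s^{-4}$ for $s\ge1$. For $z\ge1$, let $E=\{\sqrt d\,\langle X,Y\rangle>z\}$. (The generalization gap of a linear loss is an inner product of this kind, between the error of the sample mean and the learned weights.) Cut both norms at $z^{1/4}$. For a uniform unit vector $U$, the spherical cap bound $\Pr(\sqrt d\,U_1>s)\le e^{-s^2/2}$ holds~\cite{Ball}, so $Q(E_{A,B})\le e^{-z/2}$. By~\eqref{eq:MI} and~\eqref{eq:old},
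\begin{align*}
\overline V(R)\le\frac{4+2R}{z}.
\end{align*}

On the other hand, $\Pr(\sqrt d\,U_1\ge1/2)$ is bounded below uniformly in $d$, by the Paley--Zygmund inequality. So almost every section $E_y=\{x:(x,y)\in E\}$ has probability at least $c_0z^{-4}$, for an absolute constant $c_0>0$. Since $D(p\|a)\le p\log(1/a)$ for $p\ge a$,
\begin{align*}
\kappa(q,R)\ge\min\left\{1,\ \frac{R}{\log(z^4/c_0)}\right\}.
\end{align*}
The mutual information bounds of~\cite{IEG,LFG} therefore decay no faster than $1/\log z$, while ours decays as $1/z$. The same lower estimate applies if the binary inequality is used section by section, that is, to $\sup\{\E[b(Y)]:\E[D(b(Y)\|\mu(E_Y))]\le R\}$. A bound using only the marginals is vacuous for $d>z^2$, as the coupling $X=Y$ shows.

\subsubsection{Bounds using lautum information and other divergences}

For $f(t)=-\log t$, the divergence $D_f(P_{XY}\|Q)$ is the lautum information $L(X;Y)$. If $p=P_{XY}(E)\ge q$, Proposition~\ref{prop:bound} gives
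\begin{align*}
L(X;Y)\ge D(q\|p)+\int_1^\infty\big([p-m(t)]_+-[p-qt]_+\big)\frac{dt}{t^2}.
\end{align*}
The lautum bounds of~\cite[Theorem 1]{IEG} and~\cite{LFG} follow from the first term alone.

From now on, the alphabets are finite and the marginals have full support. Every coupling then has a bounded density, so $P(E)\le m(\infty)$ by~\eqref{eq:flow}. Given a flow $g$ and $\theta\in[0,1/2]$, the function
\begin{align}\label{eq:complete}
r=1+\theta\big(g-g_1-g_2+|g|\big)\ \ge\ 1-2\theta+\theta g
\end{align}
is the density of a coupling, under which $E$ has probability at least $\theta|g|$.

\begin{Theorem}\label{thm:f}
For every $p\in[0,m(\infty)]$, there is a coupling $P$ with $P(E)\ge p/6$ such that
\begin{align*}
D_f(P\|Q)\le\Phi_f(p)
\end{align*}
simultaneously for all $f$ for which $t^2f''(t)$ is non-decreasing. Hence, for each such $f$, the bound $\max\{p\le m(\infty):\Phi_f(p)\le R\}$ is within a factor $6$ of the largest $P(E)$ over couplings with $D_f(P\|Q)\le R$.
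\end{Theorem}

\begin{Remark}
The hypothesis holds for $f''(t)=t^{\alpha-2}$ with $\alpha\ge0$. This covers lautum information, the Hellinger and $\chi^2$ divergences and, by a monotone transformation, R\'enyi divergences of every finite positive order.
\end{Remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:f}]
If $q\ge p/6$, take $P=Q$. Assume $q<p/6$. We build a flow by a continuous version of greedy matching. Starting from $0$, raise the value on every cell of $E$ at unit speed, and freeze a cell once its row or column integral reaches $1$. The process ends in finite time.

Let $g^t$ be the flow at time $t$, and let $A$ and $B$ be the rows and columns whose integrals equal $1$ at that time. Then $g^t=t$ on $E_{A,B}$, so
\begin{align*}
m(t)\le\mu(A)+\nu(B)+tQ(E_{A,B})\le2|g^t| .
\end{align*}
Hence there is a time $T$ at which $g:=g^T$ has mass $p/2$. Since $g^t=\min\{g,t\}$ for $t\le T$, we get $\E_Q[g-t]_+\le\frac12[p-m(t)]_+$ for all $t\ge0$.

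Let $P$ have the density~\eqref{eq:complete} with $\theta=1/3$. Then $P(E)\ge p/6$, $r\ge1/3$, and $H_P(1)\le2|g|/3=p/3$. We bound $H_P$ on three ranges.
\begin{itemize}
\item On $[0,1]$, $H_P$ is convex and vanishes up to $1/3$, so $H_P(t)\le p[3t-1]_+/6$.
\item On $[1,2]$, we have $H_P(t)\le p/3$ and $m(t)\le pt/6$, so $p-m(t)-H_P(t)\ge p(4-t)/6$.
\item For $t\ge2$, we have $r-t\le7/6+g/3-t\le(g-t)/3$, so $H_P(t)\le[p-m(t)]_+$.
\end{itemize}
By hypothesis, $f''(t)\le f''(1)/t^2$ for $t\le1$, and the reverse inequality holds for $t\ge1$. Therefore~\eqref{eq:rep} and~\eqref{eq:Phi} give
\begin{align*}
\Phi_f(p)-D_f(P\|Q)\ge\frac{pf''(1)}6\left(\int_1^2\frac{4-t}{t^2}\,dt-\int_{1/3}^1\frac{3t-1}{t^2}\,dt\right)
=\frac{pf''(1)}6\,(4-\log54).
\end{align*}
This is non-negative because $e^4>54$.
\end{IEEEproof}

\subsection{Maximal Leakage and $J_\infty$ Bounds}

For a coupling with density $r$, the maximal leakage $\mathcal L=\mathcal L(X\to Y)$ and the measure $J_\infty=J_\infty(X;Y)$ used in~\cite{IEG} are given by
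\begin{align*}
e^{\mathcal L}=\E_\nu\big[\max_xr(x,Y)\big],\qquad
2J_\infty=\E_\nu\big[\max_xr(x,Y)-\min_xr(x,Y)\big].
\end{align*}
Since $\min_xr(x,y)\le1$, we have $e^{\mathcal L}-1\le2J_\infty$. For these two measures, a single cut gives a bound that is tight up to a constant. Given a cut, let $a_y=\mu\{x:(x,y)\in E_{A,B}\}$.

\begin{Theorem}\label{thm:leak}
For every coupling $P$ and every cut,
\begin{align}\label{eq:leak}
P(E)\le\mu(A)+\nu(B)+Q(E_{A,B})+\min\Big\{(e^{\mathcal L}-1)\max_ya_y,\ 2J_\infty\max_ya_y(1-a_y)\Big\}.
\end{align}
Conversely, for every $K\ge0$ there is a coupling with $e^{\mathcal L}-1\le2J_\infty\le K$ and
\begin{align}\label{eq:leakconv}
P(E)\ge\frac17\min_{A,B}\Big\{\mu(A)+\nu(B)+Q(E_{A,B})+K\max_ya_y\Big\}.
\end{align}
Hence each of the two bounds in~\eqref{eq:leak}, minimized over cuts, is within a factor $7$ of the largest $P(E)$ allowed by a budget on the corresponding measure.
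\end{Theorem}

\begin{IEEEproof}
Fix $y$, and let $r^+$ and $r^-$ be the maximum and minimum of $r(\cdot,y)$. The difference $P(E_{A,B}\mid Y=y)-a_y$ is at most $a_y(r^+-1)$. It also equals $\int(\I_{E_{A,B}}-a_y)\,r\,d\mu$, which is at most $a_y(1-a_y)(r^+-r^-)$. Averaging over $y$ and using $P(E)\le\mu(A)+\nu(B)+P(E_{A,B})$ proves~\eqref{eq:leak}.

For the converse, let $g$ maximize $|g|$ among flows with $\E_\nu[\max_xg(x,Y)]\le K$. This is a finite linear program. Dualizing the row and column constraints gives functions $\varphi(x),\psi(y)\ge0$ such that
\begin{align*}
|g|=\E_\mu[\varphi]+\E_\nu[\psi]+K\max_y\int_{E_y}[1-\varphi(x)-\psi(y)]_+\,d\mu(x).
\end{align*}
For $A=\{\varphi\ge1/3\}$ and $B=\{\psi\ge1/3\}$, the integrand exceeds $1/3$ on $E_{A,B}$. With Markov's inequality, this gives $\mu(A)+\nu(B)+K\max_ya_y\le3|g|$. The minimum in~\eqref{eq:leakconv} is therefore at most $q+3|g|$.

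Let $P$ have the density~\eqref{eq:complete} with $\theta=1/2$, so that $P(E)\ge|g|/2$. Since $0\le g_1\le K$, we have $r^+-r^-\le\frac12(\max_xg(x,y)+K)$ for each $y$, and so $2J_\infty\le K$. Finally, $q+3|g|\le7\max\{Q(E),P(E)\}$, so either $Q$ or $P$ satisfies~\eqref{eq:leakconv}.
\end{IEEEproof}

If $\mu(E_y)\le\alpha$ for all $y$, the empty cut in~\eqref{eq:leak} gives $P(E)\le\alpha e^{\mathcal L}$ and, for $\alpha\le1/2$, also $P(E)\le\alpha+2\alpha(1-\alpha)J_\infty$. These are Theorems 2 and 3 of~\cite{IEG}. Theorem~\ref{thm:leak} needs no uniform bound on the sections. We have not optimized the constants $6$ and $7$.

\end{document}
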